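# Vision-Aided Relative Position and Velocity Estimation with a Single Accelerometer Axis on a Rocking Platform

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent observers for the motion of a UAV relative to a freely moving landing platform use six inertial channels from the platform. This paper asks what remains possible when the platform has no gyroscope and one accelerometer, mounted along the deck normal. The UAV carries an IMU and measures the bearing and the normal, with their derivatives and without noise. The in-plane acceleration of the platform is arbitrary and unknown. The range is then never observable, yet it can be estimated if the UAV flies in step with the rocking of the deck.

Suppose that the normal has three bounded derivatives and that the line of sight must stay within an angle $\theta<\pi/2$ of it. If the deck tilts by at most $\gamma<\theta$, then some flight admits a uniformly globally exponentially convergent position and velocity observer if and only if the normal is persistently exciting. This equivalence fails for $\gamma\ge\theta$. No flight and no observer gives a rate above $\tan\theta$ times the worst-case mean angular speed of the normal. An explicit causal bearing law attains this bound in the limit of small rocking amplitude, with no periodicity assumption. For a point-mass UAV, a feedback realizes the law and achieves an asymptotic soft landing from a neighborhood of the reference motion.

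**Keywords:** Nonlinear observers, Unknown inputs, Zero dynamics, Fundamental limitations, UAVs.

## 1. Introduction

To land on a moving deck, an Unmanned Aerial Vehicle (UAV) must know its position and velocity relative to the deck. A bearing leaves the range undetermined. The classical remedy combines a model of the target's motion with a maneuver of the observer [1]. When the target moves freely, an Inertial Measurement Unit (IMU) on the target can replace the model [2, 3].

Bouazza, Melis, Berkane, Mahony and Hamel [4] developed this approach for landing. They use two IMUs, the bearing to the platform and the normal to its surface. Their cascade observer converges almost globally when both directions are persistently exciting. Melis et al. [5] subsequently obtained global exponential convergence of a linear observer in $\mathbb R^{15}$ without the normal, under a joint excitation condition. Both designs require three accelerometers and three gyroscopes on the platform.

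Smaller sensor sets have been studied in other settings. Martinelli [6] analyzes observability with as little as one accelerometer, carried by a camera that views a static scene. Zhang, Ning and Zhao [7] need no sensor on the target, but use its apparent size and a model of its motion.

In this work, we keep the visual measurements and the free platform motion of [4], and ask how much of the platform's IMU is needed to estimate position and velocity. At least one accelerometer is necessary. With only the normal accelerometer, a two-parameter family of platform motions always explains the data, so arguments based on uniform observability cannot apply. However, the differences between these motions obey a scalar oscillator equation. When the deck rocks, the UAV controls the damping and stiffness of this oscillator through its viewing direction. It can therefore make all the explanations converge to one another.

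We assume exact measurements and a normal with three bounded derivatives, and prove three results.

- If the tilt is bounded by an angle smaller than the permitted viewing angle $\theta$, one accelerometer suffices exactly when the normal is persistently exciting. The tilt threshold is sharp (Theorem 1). Thus the condition used in [4] to recover attitude also decides whether five of the six channels can be dropped for translation.
- The convergence rate is at most $\tan\theta$ per radian traveled by the normal. A causal law attains this limit asymptotically for small rocking of any persistently exciting shape (Theorem 2).
- A point-mass UAV can follow this law by feedback, from suitable initial conditions, while it descends to the deck (Theorem 3).

The link between unknown-input observers and stable zero dynamics is due to Hautus [8] for time-invariant systems. Stabilization by oscillating coefficients is the principle of vibrational control [9], which has also been applied to zeros and internal dynamics [10, 11]. Here the oscillation is imposed by the deck. It need not be fast, periodic or known in advance, and we use a direct Lyapunov construction in place of averaging. Unlike signal injection [12], the maneuver never makes the state observable.

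Section 2 fixes notation and Section 3 states the problem. Section 4 contains the observer, the bearing law and the theorems. Section 5 gives closed-form examples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Preliminary Material

### 2.1 Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For $x$ in the unit sphere $\mathrm S^2$, let $\pi_x=I_3-xx^\top$. The vector $e_3$ points upward, and vectors orthogonal to it are called horizontal. A unit of time is fixed throughout.

A curve $n:[0,\infty)\to\mathrm S^2$ has *tilt at most* $\gamma<\pi/2$ if $e_3^\top n\ge\cos\gamma$ at all times. Its *slope* is then the horizontal vector $s$ defined by $n/(e_3^\top n)=e_3+s$. Since $\dot n=\pi_n\dot s/\|e_3+s\|$,

$$
\|s\|\le\tan\gamma,\qquad \frac{\|\dot s\|}{1+\|s\|^2}\le\|\dot n\|\le\|\dot s\|. \tag{1}
$$

### 2.2 Excitation Definitions

The curve $n$ will be the deck normal in the inertial frame. The following assumption holds throughout.

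**Assumption 1.** The curve $n$ is $C^3$ and its first three derivatives are bounded.

**Definition 1.** The curve $n$ is *persistently exciting* if there are $T,c>0$ such that $\int_t^{t+T}\pi_{n(\tau)}\,d\tau\succeq cI_3$ for all $t\ge0$. Its *rocking rate* is

$$
\ell(n)=\lim_{T\to\infty}\frac{J(T)}{T},\qquad J(T)=\inf_{t\ge0}\int_t^{t+T}\|\dot n\|\,d\tau. \tag{2}
$$

The function $J$ is nonnegative and superadditive. By Fekete's lemma, the limit exists and equals $\sup_{T>0}J(T)/T$. For periodic $n$, it is the mean angular speed.

**Lemma 1.** *The curve $n$ is persistently exciting if and only if $\ell(n)>0$. If this holds and the tilt is at most $\gamma<\pi/2$, then there is $\delta\ge1$ such that $\inf_{t\ge0}\int_t^{t+\delta}\|\ddot s\|^2\,d\tau>0$.*

## 3. Problem description

Let $p_B,p_T$ be the inertial positions of the UAV and the platform, and let $Q_B,Q_T$ be their attitudes. Let $a_B,a_T$ be their specific accelerations in their own frames. Set

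$$
r=p_B-p_T,\qquad y=\frac r{\|r\|},\qquad n=Q_Te_3,\qquad f_B=Q_Ba_B,\qquad f_T=Q_Ta_T.
$$

Gravity cancels in the relative dynamics $\ddot r=f_B-f_T$. We assume that the UAV knows $Q_B$, by integrating its gyroscopes from a known initial attitude. Estimating the body-frame position and velocity of [4] is then equivalent to estimating $x=(r,\dot r)$.

The measurements are:

1. the specific acceleration $f_B$ of the UAV;
2. the bearing $y$ and the normal $n$, together with $\dot y,\dot n,\ddot n$;
3. the single platform channel $a_n=e_3^\top a_T=n^\top f_T$.

The in-plane part $\pi_nf_T$ is an unknown continuous function. The only usable dynamic equation is therefore

$$
n^\top\ddot r=u,\qquad u:=n^\top f_B-a_n. \tag{3}
$$

Rotation of the platform about its normal affects no measurement and is not estimated.

The deck can be seen only from above. Fix a *viewing angle* $\theta\in(0,\pi/2)$. A bearing trajectory $y$ is *admissible* if it is $C^2$, has bounded first derivative, and satisfies $n^\top y\ge\cos\theta$ at all times. A *motion along* $(n,y)$ is a pair of $C^2$ curves $(p_B,p_T)$, on some time interval, with bearing $y$ and deck normal $n$.

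**Definition 2.** An *observer* is any map that produces an estimate $\hat x(t)$ from a starting time $t_0$, an initial guess $\hat x_0$ and the measurements on $[t_0,t]$. It has *rate* $\lambda>0$ along $(n,y)$ if there is $c$ such that

$$
\|\hat x(t)-x(t)\|\le c\,e^{-\lambda(t-t_0)}\|\hat x_0-x(t_0)\| \tag{4}
$$

for all $t\ge t_0\ge0$, all guesses, and all motions along $(n,y)$ on $[t_0,t]$. The *optimal rate* $\Lambda(n,\theta)$ is the supremum of these rates over all observers and admissible bearings. It is zero if no positive rate is possible.

Neither the observer nor the choice of bearing is restricted in form. In particular, both may depend on the whole future of $n$. The designs below use only its past.

## 4. Observer and flight design

We first identify the best observer for a given bearing. We then choose the bearing, and finally show how to fly it.

### 4.1 Relative position and velocity observer

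Fix an admissible bearing. Let $N$ be either $n$ or, when the tilt is at most some $\gamma<\pi/2$, the rescaled normal $e_3+s$. Define

$$
z=\frac{y}{N^\top y},\qquad \alpha=-2\dot N^\top z,\qquad \beta=\ddot N^\top z. \tag{5}
$$

For a $C^2$ curve $d$ parallel to $y$, put $X=N^\top d$ and $M=N^\top\dot d-\dot N^\top d$. Then $d=Xz$, and differentiation gives

$$
\dot X=M-\alpha X,\qquad \dot M=-\beta X+N^\top\ddot d. \tag{6}
$$

Moreover, $\dot d=(M-\alpha X)z+X\dot z$. The coefficients relating $(X,M)$ and $(d,\dot d)$ are bounded in both directions, so their norms are equivalent uniformly in time.

Call $d$ *invisible* if it is parallel to $y$ and $n^\top\ddot d=0$. By (6), invisible curves correspond one-to-one to solutions of

$$
\dot X=M-\alpha X,\qquad \dot M=-\beta X. \tag{7}
$$

This is an oscillator with damping $\alpha$ and stiffness $\beta$. Let $\Phi(t,t_0)$ be its transition matrix. By the equivalence of norms, the existence of a constant $c$ such that

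$$
\|\Phi(t,t_0)\|\le c\,e^{-\lambda(t-t_0)}\qquad\text{for all }t\ge t_0\ge0 \tag{8}
$$

does not depend on the choice of $N$.

Taking $N=n$ and $d=r$ in (6) suggests the observer

$$
\begin{aligned}
\dot{\hat X}&=\hat M-\alpha\hat X,\qquad \dot{\hat M}=-\beta\hat X+u,\\
\hat x&=\big(\hat Xz,\ (\hat M-\alpha\hat X)z+\hat X\dot z\big).
\end{aligned} \tag{9}
$$

Given $\hat x_0=(\hat r_0,\hat v_0)$, it starts from $\hat X=n^\top\hat r_0$ and $\hat M=n^\top\hat v_0-\dot n^\top\hat r_0$. It has no innovation term, and the next lemma shows that none could improve its rate.

**Lemma 2.** *Let $y$ be admissible.*

*(i) The measurements on a bounded interval $[t_0,t]$ never determine $x(t)$.*

*(ii) An observer with rate $\lambda$ exists along $(n,y)$ if and only if (8) holds. In that case, (9) has rate $\lambda$.*

*(iii) For $N=n$ and all $t\ge t_0$,*

$$
\|\Phi(t,t_0)\|\ge\exp\Big(-\tan\theta\int_{t_0}^t\|\dot n\|\,d\tau\Big). \tag{10}
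$$

**Remark 1.** The negative statements are proved by comparing arbitrarily $C^2$-close platform motions with the same UAV trajectory and the same measurements. They therefore also apply to flights generated by measurement feedback. They persist under a known bound on the platform's acceleration, provided that the true motion satisfies it strictly.

**Remark 2.** Without $a_n$, displacing the platform by a small constant multiple of $y$ changes no measurement, even if all three platform gyroscopes are available. This displacement does not decay, so the proof of Lemma 2(ii) excludes every positive rate. At least one accelerometer is thus necessary.

### 4.2 Bearing law

The two obvious flights fail. For a constant bearing, the invisible curves are $(c_0+c_1t)y$. For $y=n$, equation (7) with $N=n$ becomes $\ddot X=\|\dot n\|^2X$.

Suppose now that $n$ is persistently exciting with tilt at most $\gamma<\theta$, and take $N=e_3+s$. Bearings with $N^\top y>0$ are parametrized by the horizontal part $w$ of $z$:

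$$
z=e_3+w-(s^\top w)e_3,\qquad \alpha=-2\dot s^\top w,\qquad \beta=\ddot s^\top w. \tag{11}
$$

Since $N^\top z=1$, the tangent of the angle between $n$ and $y$ is

$$
\|N\times z\|\le\|s\|+(1+\|s\|^2)\|w\|.
$$

The viewing constraint therefore holds whenever

$$
\|w\|\le W:=\cos^2\gamma\,(\tan\theta-\tan\gamma). \tag{12}
$$

Let $L$ bound both $\|\dot s\|$ and $\|\ddot s\|$. By Lemma 1, there are $\delta\ge1$ and $\mu>0$ such that

$$
\int_t^{t+\delta}\|\ddot s\|^2\,d\tau\ge\mu L^2\qquad\text{for all }t\ge0. \tag{13}
$$

Put $D=\delta/(1-e^{-\mu})\ge1$. For an amplitude $Z>0$, define

$$
\varepsilon=ZL,\qquad \rho=\sqrt{\|\dot s\|^2+\varepsilon^2L^2},\qquad b=Z(\rho-\varepsilon L),\qquad \alpha_0=\frac{2Z\|\dot s\|^2}{\rho}.
$$

The proposed causal law is

$$
\begin{aligned}
w^\star&=-Z\,\frac{\dot s}{\rho}+\frac{\sigma}{L^2}\,\ddot s,\\
\dot\sigma&=-\frac{\|\ddot s\|^2}{L^2}\,\sigma+\varepsilon^2+b(\alpha_0-b),\qquad \sigma(0)=0.
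\end{aligned} \tag{14}
$$

The first term of $w^\star$ places the UAV on the side that the normal is moving away from, which produces damping. Its normalization spreads this damping over both coordinates of the oscillator, after a change of variables. The second term is much smaller. It keeps the effective stiffness close to the constant $\varepsilon^2$, however the rocking varies.

**Lemma 3.** *In this setting, let $\varepsilon\le1/(8D)$. Then $w^\star$ is $C^1$ with bounded derivative. Let $w$ be continuous on an interval and satisfy there*

$$
\|w-w^\star\|\le\varepsilon^2Z. \tag{15}
$$

*Then $\|w\|\le Z(1+3D\varepsilon)$, and for all $t_0\le t$ in the interval, the transition matrix of (7), (11) satisfies*

$$
\|\Phi(t,t_0)\|\le\frac2\varepsilon\exp\Big(-Z\int_{t_0}^t\|\dot n\|\,d\tau+18D\varepsilon^2(t-t_0)\Big). \tag{16}
$$

The UAV thus only has to keep its bearing in a tube of positive radius. This tube contains causal $C^2$ curves with bounded derivative. For example, the solution of $\dot w=k(w^\star-w)$ with $w(0)=w^\star(0)$ satisfies $\|w-w^\star\|\le\sup\|\dot w^\star\|/k$.

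Call $Z$ *feasible* if

$$
\varepsilon\le\frac1{8D},\qquad Z(1+3D\varepsilon)\le W,\qquad \lambda_Z:=Z\ell(n)-18D\varepsilon^2>0. \tag{17}
$$

Since $\varepsilon=ZL$ and $\ell(n)>0$, every sufficiently small $Z$ is feasible.

### 4.3 Existence and optimal rate

We now combine the three lemmas.

**Theorem 1.** *Let Assumption 1 hold and let $\theta\in(0,\pi/2)$.*

*(i) For every deck motion, $\Lambda(n,\theta)\le\ell(n)\tan\theta$.*

*(ii) If the tilt is at most $\gamma<\theta$, then $\Lambda(n,\theta)>0$ if and only if $n$ is persistently exciting. In that case, let $Z$ be feasible. Every $C^2$ curve $w$ with bounded derivative that satisfies (15) gives an admissible bearing, along which observer (9) has every rate $\lambda\in(0,\lambda_Z)$. These bearings tend uniformly to the vertical as $Z\to0$.*

*(iii) For every $\gamma\in[\theta,\pi/2)$, there is a periodic, persistently exciting normal of constant tilt $\gamma$ with $\Lambda(n,\theta)=0$.*

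*Proof.* (i) Suppose that some observer has rate $\lambda$ along an admissible bearing. By (8) and (10),

$$
\lambda T\le\log c+\tan\theta\int_{t_0}^{t_0+T}\|\dot n\|\,d\tau
$$

for all $t_0,T\ge0$. Take the infimum over $t_0$, divide by $T$, and let $T\to\infty$.

(ii) Necessity follows from (i) and Lemma 1. For sufficiency, Lemma 3 and (17) give $\|w\|\le W$, so the bearing is admissible by (12). By (2), for each $\ell'<\ell(n)$ there is $C$ such that

$$
\int_{t_0}^t\|\dot n\|\,d\tau\ge\ell'(t-t_0)-C\qquad\text{for all }t\ge t_0\ge0.
$$

Hence (16) implies (8) for every $\lambda<\lambda_Z$, with a constant independent of $w$. Lemma 2(ii) gives the rate. Finally, $\|w\|\le2Z$, so (11) shows that $y\to e_3$ uniformly as $Z\to0$.

(iii) Take $n=(\sin\gamma\cos t,\ \sin\gamma\sin t,\ \cos\gamma)$ and $N=n$. Then $\ell(n)=\sin\gamma>0$. The vector $-\ddot n$ makes the angle $\pi/2-\gamma$ with $n$. Its angle with any admissible bearing is therefore at most $\pi/2-\gamma+\theta\le\pi/2$, so $\beta\le0$.

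Consider the solution of (7) with $X(0)=M(0)=1$. While both coordinates are positive, $\dot M\ge0$ and $\dot X\ge-\alpha X$. Neither can therefore reach zero, and $M\ge1$ for all time. Thus (8) fails for every admissible bearing and every $\lambda>0$. ∎

The upper bound in (i) allows advance knowledge of the deck motion. For small rocking, the causal law nevertheless attains it.

**Theorem 2.** *Let $s_0$ be a horizontal $C^3$ curve that is bounded together with its first three derivatives. Put*

$$
n_\kappa=\frac{e_3+\kappa s_0}{\|e_3+\kappa s_0\|},
$$

*and suppose that $n_1$ is persistently exciting. For each $\theta\in(0,\pi/2)$ there are $C,\kappa_0>0$, depending on $s_0$ and $\theta$, such that*

$$
(1-C\kappa)\,\ell(n_\kappa)\tan\theta\ \le\ \Lambda(n_\kappa,\theta)\ \le\ \ell(n_\kappa)\tan\theta\qquad(0<\kappa\le\kappa_0). \tag{18}
$$

*The lower bound is achieved by observer (9) with a bearing in the tube (15) around the law (14).*

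*Proof.* The upper bound is Theorem 1(i). Choose $L_0,\delta,\mu$ for $s_0$ as in (13). For $s=\kappa s_0$, the same $\delta$ and $\mu$ work with $L=\kappa L_0$. Hence $D$ is independent of $\kappa$.

The tilt is $O(\kappa)$, so $W=\tan\theta-O(\kappa)$. Choose

$$
Z=\frac{W}{1+3DWL}.
$$

Then $Z(1+3D\varepsilon)\le W$, $Z=\tan\theta-O(\kappa)$ and $\varepsilon=O(\kappa)$. By (1) and Lemma 1,

$$
\ell(n_\kappa)\ge\frac{\kappa\,\ell(n_1)}{1+\kappa^2\sup\|s_0\|^2},\qquad \ell(n_1)>0.
$$

Consequently,

$$
\frac{\lambda_Z}{\ell(n_\kappa)}=Z-\frac{18D\varepsilon^2}{\ell(n_\kappa)}=\tan\theta-O(\kappa).
$$

For small $\kappa$, the amplitude $Z$ is feasible, and Theorem 1(ii) gives the claim. ∎

The constant $c$ in (4) is not claimed to be uniform in $\kappa$.

### 4.4 Realization by feedback

The bearing is not a control input. It remains to show that the UAV can stay in the tube without measuring the range or the in-plane acceleration of the platform. We model the UAV as a point mass with input $f_B$.

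Keep $N=e_3+s$ and apply (6) to $d=r$. Then $X=N^\top r$ is the vertical height above the deck plane, and $\pi_{e_3}r=Xw$. Choose a reference height $X_d(t)=X_0e^{-\nu t}$, with $X_0>0$ and $\nu\ge0$. Define

$$
\tilde w=w-w^\star,\qquad q=\dot w+k_1\tilde w,\qquad k_1=\frac{2+B}{\varepsilon^2Z},
$$

where $B$ bounds $\|\dot w^\star\|$. The feedback is specified by

$$
\begin{aligned}
\pi_{e_3}f_B&=-k_2q,\qquad N^\top f_B=\|N\|a_n+u_d,\\
u_d&=\ddot X_d+\alpha\dot X_d+(\dot\alpha+\beta)X_d.
\end{aligned} \tag{19}
$$

These equations determine $f_B$ because $N^\top e_3=1$. They use only measured signals, since $\dot\alpha=-2\ddot s^\top w-2\dot s^\top\dot w$.

**Theorem 3.** *Let $n$ satisfy Assumption 1 and be persistently exciting with tilt at most $\gamma<\theta$. Let $Z$ be feasible and $0\le\nu<\lambda<\lambda_Z$. There are constants $c_1\ge1$ and $c_2>0$ with the following property. Suppose that $f_T$ is continuous with $\|f_T\|\le A$, that $k_2>A+c_2X_0$, and that at $t=0$*

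$$
\|\tilde w\|\le\varepsilon^2Z,\qquad \|q\|\le1,\qquad |X-X_d|+|\dot X-\dot X_d|\le\frac{X_0}{2c_1}. \tag{20}
$$

*Then the closed-loop solution exists for all time, $f_B$ is bounded, the bearing is admissible and satisfies (15), and*

$$
\Big|\frac{X(t)}{X_d(t)}-1\Big|\le\frac12e^{-(\lambda-\nu)t}. \tag{21}
$$

*In particular, the UAV stays above the deck plane. If $\nu>0$, then $r$ and $\dot r$ tend to zero exponentially.*

*Proof.* Consider an interval $[0,T]$ on which the solution exists with $X>0$ and the first two inequalities of (20) hold.

Put $M_d=\dot X_d+\alpha X_d$. Since $N^\top f_T=\|N\|a_n$, the feedback gives $N^\top\ddot r=u_d=\dot M_d+\beta X_d$. Hence $(X-X_d,M-M_d)$ solves (7). As in Theorem 1(ii), Lemma 3 gives (8) on $[0,T]$ with a constant independent of $w$ and $T$. Also $|\alpha|\le2LW$. There is therefore $c_1\ge1$, independent of $T,X_0,A,k_2$, such that

$$
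|X-X_d|+|\dot X-\dot X_d|\le c_1e^{-\lambda t}\big(|X-X_d|+|\dot X-\dot X_d|\big)\big|_{t=0}\le\frac{X_0}2e^{-\lambda t}. \tag{22}
$$

This gives (21) on $[0,T]$.

On the same interval, $\|w\|\le W$ and $\|\dot w\|=\|q-k_1\tilde w\|\le3+B$. Thus $\alpha,\dot\alpha,\beta$ are bounded independently of $k_2$. By (22) and the identity $\ddot X=u_d-\alpha\dot X-(\dot\alpha+\beta)X$, the quantities $X,\dot X,\ddot X,u_d$ are bounded by fixed multiples of $X_0$.

The horizontal part of $\ddot r=f_B-f_T$ gives

$$
X\dot q=-k_2q+E,\qquad E=-\pi_{e_3}f_T-2\dot X\dot w-\ddot Xw+k_1X(\dot w-\dot w^\star).
$$

The preceding bounds yield $\|E\|\le A+c_2X_0$, with $c_2$ independent of $T,X_0,A,k_2$. Hence $q^\top\dot q<0$ whenever $\|q\|=1$. Likewise, $\dot{\tilde w}=q-k_1\tilde w-\dot w^\star$ gives $\tilde w^\top\dot{\tilde w}\le-\varepsilon^2Z$ whenever $\|\tilde w\|=\varepsilon^2Z$. Neither of the two inequalities can therefore be lost.

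On bounded time intervals, the state remains in a compact subset of $\{X>0\}$, where the closed-loop vector field is continuous in time and smooth in the state. The solution thus exists for all time and retains these bounds. Boundedness of $f_B$ follows from (19). The last claim follows from (22) and $r=Xz$, since $z$ and $\dot z$ are bounded. ∎

## 5. Examples

The following examples are solved in closed form. No numerical simulation is used.

### 5.1 Results and discussion

**A coning deck.** Identify the horizontal plane with $\mathbb C$. Let $s=\kappa e^{i\omega t}$, and let the UAV circle with a phase lag $\psi$, so that $w=w_0e^{i(\omega t-\psi)}$. Here $\kappa,\omega,w_0>0$. By (11), equation (7) has constant coefficients:

$$
\ddot X+2\omega\kappa w_0\sin\psi\;\dot X-\omega^2\kappa w_0\cos\psi\;X=0.
$$

An exponential observer exists exactly when $90^\circ<\psi<180^\circ$ modulo $360^\circ$. Both the normal and the bearing are persistently exciting for every $\psi$, so the excitation conditions of [4] hold at all phases. With one platform channel, only one quadrant works.

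For a tilt of $5^\circ$, $\omega=1$ rad/s and $w_0=0.5$, the largest real part of the characteristic roots is as follows.

| Lag $\psi$ | $45^\circ$ | $90^\circ$ | $100^\circ$ | $135^\circ$ | $225^\circ$ |
|---|---|---|---|---|---|
| Real part (s$^{-1}$) | $0.148$ | $0$ | $-0.043$ | $-0.031$ | $0.031$ |

At $\psi=100^\circ$, the line of sight makes an angle of about $27.7^\circ$ with the normal. For that viewing angle, Theorem 1(i) limits the rate to about $0.0457\ \mathrm s^{-1}$. The circular flight reaches 94% of this limit.

**A rolling deck.** Let $s=\kappa\sin(\omega t)\,(1,0,0)$, with roll amplitude $\gamma=\arctan\kappa$. The normal travels $4\gamma$ radians per period. By Theorem 2, the best asymptotic error contraction per period is

$$
\exp\big(-4\gamma\tan\theta+O(\gamma^2)\big).
$$

Rocking about a single axis is therefore enough. The best rate is of first order in the roll amplitude.

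## 6. Conclusion

When the tilt is bounded strictly below the viewing angle, one accelerometer along the deck normal permits exponential estimation of relative position and velocity exactly when the deck rocks persistently. The state remains unobservable, but a suitable flight contracts the set of motions consistent with the data. The contraction rate cannot exceed $\ell(n)\tan\theta$, and a causal law attains this value asymptotically for small rocking.

The analysis assumes exact measurements and derivatives. The feedback result is local and treats the UAV as a point mass. The best accuracy under sensor noise and the exact optimal rate at large rocking amplitude remain open.

## References

[1] S. C. Nardone and V. J. Aidala. Observability criteria for bearings-only target motion analysis. *IEEE Transactions on Aerospace and Electronic Systems*, 17(2):162–166, 1981.

[2] A. Martinelli. Closed-form solution to cooperative visual-inertial structure from motion. arXiv:1802.08515, 2018.

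[3] W. Lai, R. Guo and K. J. Wu. Dual-IMU state estimation for relative localization of two mobile agents. arXiv:2402.18394, 2024.

[4] T. Bouazza, A. Melis, S. Berkane, R. Mahony and T. Hamel. Vision-aided relative state estimation for approach and landing on a moving platform with inertial measurements. *IFAC World Congress*, 2026. arXiv:2512.19245.

[5] A. Melis, T. Bouazza, S. Berkane and T. Hamel. Relative pose-velocity estimation using dual IMU measurements and relative position sensing. arXiv:2605.13031, 2026.

[6] A. Martinelli. Observability properties and deterministic algorithms in visual-inertial structure from motion. *Foundations and Trends in Robotics*, 3(3):139–209, 2013.

[7] Y. Zhang, Z. Ning and S. Zhao. Observability-enhanced target motion estimation via bearing-box: Theory and MAV applications. arXiv:2601.06887, 2026.

[8] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra and its Applications*, 50:353–368, 1983.

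[9] S. M. Meerkov. Principle of vibrational control: Theory and applications. *IEEE Transactions on Automatic Control*, 25(4):755–762, 1980.

[10] S. Lee, S. M. Meerkov and T. Runolfsson. Vibrational feedback control: Zeros placement capabilities. *IEEE Transactions on Automatic Control*, 32(7):604–611, 1987.

[11] W. Wang, Y. Tan and Y. Pu. Model-free output tracking of nonlinear systems via high-frequency dither. arXiv:2611.36968, 2026.

[12] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon. Adding virtual measurements by signal injection. arXiv:1510.00338, 2015.

## Appendix A. Proofs

### Proof of Lemma 1

Suppose that $\ell(n)=0$, so that $J(T)=0$ for every $T$. For the unit vector $v=n(t)$,

$$
v^\top\Big(\int_t^{t+T}\pi_n\,d\tau\Big)v=\int_t^{t+T}\|\pi_{n(\tau)}v\|^2\,d\tau\le T\Big(\int_t^{t+T}\|\dot n\|\,d\tau\Big)^2.
$$

The infimum of the right side over $t$ is zero. Hence $n$ is not persistently exciting.

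Conversely, suppose that $n$ is not persistently exciting, and fix $T>0$. There are times $t_k$ and unit vectors $v_k$ with $\int_{t_k}^{t_k+T}\|\pi_nv_k\|^2\,d\tau\to0$. By the Arzelà–Ascoli theorem, along a subsequence, $n(t_k+\cdot)\to n_\infty$ in $C^1([0,T])$ and $v_k\to v$. Then $\pi_{n_\infty}v=0$. By continuity, $n_\infty$ is the constant $v$ or the constant $-v$. Thus $J(T)=0$ for every $T$, and $\ell(n)=0$.

For the last assertion, the mean of $\dot s$ over a window of length $\delta$ has norm at most $2\tan\gamma/\delta$. On that window, $\dot s$ differs from its mean by at most $\int\|\ddot s\|$. By (1) and the Cauchy–Schwarz inequality,

$$
\frac{J(\delta)-2\tan\gamma}{\delta}\le\Big(\delta\int_t^{t+\delta}\|\ddot s\|^2\,d\tau\Big)^{1/2}\qquad\text{for all }t\ge0.
$$

The left side tends to $\ell(n)>0$ as $\delta\to\infty$, so any sufficiently large $\delta$ works. ∎

### Proof of Lemma 2

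Take $N=n$. Fix a motion on $[t_0,t]$ and a nonzero invisible curve $d$. Keep the UAV trajectory and both attitudes, and replace $p_T$ by $p_T-\eta d$. For small $\eta\ne0$, the new relative position $r+\eta d$ is a positive multiple of $y$ throughout $[t_0,t]$. The platform's accelerometer reading changes by $-\eta\,n^\top\ddot d=0$. The two motions therefore produce the same measurements, and their states differ by $\eta(d,\dot d)$.

(i) A nonzero solution of (7) never vanishes. Hence the two states differ at time $t$.

(ii) Suppose that an observer satisfies (4), and give it the guess $\hat x_0=x(t_0)$. Applied to the original motion, (4) forces $\hat x(t)=x(t)$. The observer returns the same estimate for the perturbed motion, for which (4) reads

$$
\|(d,\dot d)(t)\|\le c\,e^{-\lambda(t-t_0)}\|(d,\dot d)(t_0)\|.
$$

This holds for every invisible curve, so (8) follows by the equivalence of norms.

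Conversely, suppose that (8) holds. By (3), (6) and (9), the error $(\hat X-X,\hat M-M)$ solves (7). Its initial norm is at most a constant times $\|\hat x_0-x(t_0)\|$. Its norm at time $t$ bounds $\|\hat x(t)-x(t)\|$ up to a constant. This proves (4).

(iii) Admissibility gives $\|\pi_nz\|\le\tan\theta$. Since $\dot n$ is orthogonal to $n$,

$$
\alpha=-2\dot n^\top\pi_nz\le2\tan\theta\,\|\dot n\|.
$$

Liouville's formula gives $\det\Phi(t,t_0)=\exp(-\int_{t_0}^t\alpha\,d\tau)$. For a $2\times2$ matrix, $\|\Phi\|^2\ge|\det\Phi|$, and (10) follows. ∎

### Proof of Lemma 3

*Bounds on the law.* We have

$$
\max(\|\dot s\|,\varepsilon L)\le\rho\le\|\dot s\|+\varepsilon L,\qquad \frac{\|\dot s\|^2}{\rho}=\rho-\frac{\varepsilon^2L^2}{\rho}\ge\rho-\varepsilon L.
$$

Since $ZL=\varepsilon$, it follows that

$$
0\le b\le\varepsilon,\qquad b\ge Z\|\dot s\|-\varepsilon^2,\qquad 2b\le\alpha_0\le2\varepsilon. \tag{23}
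$$

In particular, $0\le b(\alpha_0-b)\le\alpha_0^2/4\le\varepsilon^2$. Variation of constants in (14), together with (13), gives

$$
0\le\sigma(t)\le2\varepsilon^2\int_0^\infty e^{-\mu\lfloor\tau/\delta\rfloor}\,d\tau=2D\varepsilon^2\le\varepsilon. \tag{24}
$$

Thus $\sigma$ and $\dot\sigma$ are bounded. Since $\rho\ge\varepsilon L$ and $s$ has three bounded derivatives, $w^\star$ is $C^1$ with bounded derivative. By (15) and (24),

$$
\|w\|\le Z+\frac{2D\varepsilon^2}{L}+\varepsilon^2Z\le Z(1+3D\varepsilon).
$$

*Change of variables.* Put $\tilde w=w-w^\star$. Both $|\dot s^\top\tilde w|$ and $|\ddot s^\top\tilde w|$ are at most $\varepsilon^3$. Using $\dot b=Z\dot s^\top\ddot s/\rho$ in (11), we obtain

$$
\alpha=\alpha_0-\frac{2\sigma}{L^2}\dot s^\top\ddot s-2\dot s^\top\tilde w,\qquad 
\beta=-\dot b+\frac{\sigma}{L^2}\|\ddot s\|^2+\ddot s^\top\tilde w. \tag{25}
$$

Let $\chi=b+\sigma$, so that $b\le\chi\le2\varepsilon$. The equation for $\sigma$ in (14) gives

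$$
\beta+\dot\chi=\varepsilon^2+b(\alpha_0-b)+\ddot s^\top\tilde w.
$$

In the variables $X$ and $Y=M-\chi X$, system (7) therefore becomes

$$
\dot X=Y-(\alpha-\chi)X,\qquad \dot Y=-\chi Y-(\varepsilon^2-\Delta)X, \tag{26}
$$

where $\Delta=\chi(\alpha-\chi)-b(\alpha_0-b)-\ddot s^\top\tilde w$.

*Remainder estimates.* Write $\alpha-\chi=\alpha_0-b+\zeta$, where $\zeta=\alpha-\alpha_0-\sigma$. By (24) and (25),

$$
|\zeta|\le3\sigma+2\varepsilon^3\le7D\varepsilon^2.
$$

By (23), both damping coefficients in (26), namely $\alpha-\chi$ and $\chi$, are then at least $b-7D\varepsilon^2$. Moreover, $\Delta=\sigma(\alpha_0-b)+\chi\zeta-\ddot s^\top\tilde w$, so

$$
|\Delta|\le4D\varepsilon^3+14D\varepsilon^3+\varepsilon^3\le19D\varepsilon^3.
$$

*Lyapunov function.* Let $V=\varepsilon^2X^2+Y^2$. Using $2|XY|\le V/\varepsilon$, followed by (23) and (1), we find

$$
\begin{aligned}
\dot V&=-2(\alpha-\chi)\varepsilon^2X^2-2\chi Y^2+2\Delta XY\\
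&\le(-2b+14D\varepsilon^2+19D\varepsilon^2)V\\
&\le-2\big(Z\|\dot n\|-18D\varepsilon^2\big)V.
\end{aligned}
$$

The map $(X,M)\mapsto(\varepsilon X,Y)$ has norm at most $\sqrt{1+\chi^2+\varepsilon^2}\le\sqrt2$, and its inverse has norm at most $\sqrt2/\varepsilon$. Integrating the last inequality gives (16). ∎
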